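\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Shannon and Huffman Codes Are Nearly Age-Optimal\\ Under Optimal Selective Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a bufferless transmitter that receives i.i.d.\ status updates at Poisson times and encodes only the $k$ most probable of their $n$ possible values. Such a transmitter can lower the average age by choosing $k$, and also by tailoring the codeword lengths to the age metric. We ask how much the second step is worth once the first has been taken. Without selection, ordinary source codes can be worse than age-optimal codes by an unbounded factor. We show that at the optimal $k$ they lose only an additive constant, for every pmf and every arrival rate. With real lengths, the Shannon lengths of the truncated pmf are within an explicit constant $c_S\approx0.098$ bit times of the minimum age, and this constant is the best possible. With integer lengths, every Huffman code of the truncated pmf is within one bit time of the minimum age. As the largest probability of the truncated pmf tends to zero, the worst-case loss of Huffman coding tends to an algebraic number $c_H\approx0.403$.
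\end{abstract}

\section{Introduction}
The age of information at a receiver is the time elapsed since its newest update was generated \cite{Kaul12}. When updates are compressed and sent over a link of fixed rate, the average age depends on the second moment of the codeword length as well as on its mean. Classical source codes control only the mean. This mismatch is the reason for designing source codes specifically for timeliness.

In this work, we revisit the \emph{highest $k$ selective encoding} scheme of Bastopcu, Buyukates and Ulukus \cite{BBU20}. That scheme has two ingredients. It discards all but the $k$ most probable values, and it gives the remaining values age-optimal real lengths, which are computed iteratively through the Lambert $W$ function. We ask whether the second ingredient is still needed when $k$ is chosen well.

The closest works are \cite{BBU20}, its extended version \cite{BBU21}, and \cite{Mayekar20}. References \cite{BBU20,BBU21} optimize the lengths for each $k$ and then search over $k$ numerically. Reference \cite{Mayekar20} shows, in a zero-wait model, that the optimal real lengths are the Shannon lengths of a tilted pmf. It also gives sources for which the untilted Shannon code is worse by a factor of order $\sqrt{\log n}$, and an example in which skipping rare values helps. References \cite{Zhong16,Zhong18} design timely codes for FIFO queues, and \cite{Agheli22} extends the Lambert $W$ design to other penalties. Reference \cite{LiZhang} shows that Shannon lengths become age-optimal for a quantized continuous source in the high-resolution limit. We know of no earlier bound on the excess age of an ordinary code that is uniform over all sources.

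Our starting point is that the two ingredients address the same problem. Tilting shortens the very long codewords that inflate the second moment, whereas selection removes them. We show that if the $k$th value is worth encoding, then no optimal codeword is as long as the mean update cycle. As a result, the marginal cost of a bit varies by a factor of less than three across the codebook, and tilting has little left to gain.

We then determine how little. Let $k$ be age-optimal, and let the pmf and the arrival rate be arbitrary. For real lengths, the Shannon lengths of the truncated pmf lose at most $c_S\approx0.098$ bit times (Theorem~\ref{thm:S}). No smaller constant works, even if $k$ is re-optimized for the Shannon lengths (Theorem~\ref{thm:Stight}). Thus a closed-form expression in the truncated entropy and varentropy gives the minimum age of \cite{BBU20} to within $c_S$. For integer lengths, every Huffman code loses less than one bit time relative to the best prefix code (Theorem~\ref{thm:H}). In the limit where the largest truncated probability vanishes, the sharp constant is $c_H\approx0.403$ (Theorems~\ref{thm:Hsharp} and~\ref{thm:Htight}). Without this last restriction, we show only that the sharp Huffman constant lies in $[c_H,1]$.

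\section{System Model and Problem Formulation}\label{sect:model}
We use the model of \cite{BBU20}. Updates arrive as a Poisson process of rate $\lambda$. Their values are i.i.d.\ with $P_X(x_1)\geq\dots\geq P_X(x_n)>0$. An update is sent if the transmitter is idle and its value is one of $x_1,\dots,x_k$. Otherwise it is lost. The link is noiseless and carries one bit per unit time, so sending $x_i$ takes $\ell_i$ time units, where $\ell_i\geq0$ and $\sum_{i\leq k}2^{-\ell_i}\leq1$. Throughout, $\log$ has base $2$, $C=\log e$, and $x_+=\max\{x,0\}$. Let
\begin{align}
q_k=\sum_{i\leq k}P_X(x_i),\qquad \pi_i=\frac{P_X(x_i)}{q_k},\qquad a=\frac{1}{\lambda q_k}.
\end{align}
Expectations are taken under the truncated pmf $\pi$, and $L$ denotes the random codeword length. By \cite[Thm.~1]{BBU20}, the long term average age is
\begin{align}\label{age}
\Delta=\frac{\E[L^2]+2a\E[L]+2a^2}{2(\E[L]+a)}+\E[L]=m+\frac{\E[L^2]}{2m},\qquad m=a+\E[L].
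\end{align}
Here $m$ is the mean length of an update cycle.

Let $\Delta_k^{\mathbb R}$ and $\Delta_k^{\mathbb Z}$ be the minima of (\ref{age}) over real and over integer lengths. Both are attained, since $\Delta\geq\E[L]$. We compare them with two designs that ignore the age. The first uses the real Shannon lengths $\ell_i=-\log\pi_i$. If $H_k$ and $V_k$ are the mean and the variance of these lengths, its age is
\begin{align}\label{ageS}
\Delta_k^S=\frac1{\lambda q_k}+H_k+\frac{H_k^2+V_k}{2\left(H_k+\frac1{\lambda q_k}\right)}.
\end{align}
The second uses a Huffman code for $\pi$, with ties broken arbitrarily. We denote its age by $\Delta_k^H$. For $k=1$, all four designs use length zero and have the same age.

We call $k\geq2$ \emph{useful} for real lengths if $\Delta_k^{\mathbb R}\leq\Delta_{k-1}^{\mathbb R}$, and useful for integer lengths if $\Delta_k^{\mathbb Z}\leq\Delta_{k-1}^{\mathbb Z}$. An age-optimal $k$ is either $1$ or useful. Our goal is to bound $\Delta_k^S-\Delta_k^{\mathbb R}$ and $\Delta_k^H-\Delta_k^{\mathbb Z}$ for all useful $k$.\footnote{A rule that accepts each value with its own probability is equivalent to encoding every value of a thinned source. Our upper bounds therefore also apply to any such rule whose optimal age is not lowered by dropping the least likely value of the thinned source.}

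\section{Average Age Analysis}\label{sect:age}
In this section, we compare the ages of two schemes and use the comparison to bound the longest codeword. Fix a reference scheme with $k$ values, lengths $\ell_i$ and age $\Delta$. Define
\begin{align}
b=m-\frac{\E[L^2]}{2m}=2m-\Delta,\qquad f(x)=\frac{x^2}{2}+bx-m^2 .
\end{align}
The next identity is a variant of the fractional programming step \cite{Dinkelbach67} used in \cite{BBU20}.

\begin{lemma}\label{lem:id}
Let a second scheme encode $k'\leq k$ values with lengths $\ell_i'$, mean cycle $m'$ and age $\Delta'$. With $R=q_{k'}/q_k$,
\begin{align}\label{id}
Rm'(\Delta'-\Delta)=\sum_{i\leq k'}\pi_if(\ell_i')-\sum_{i\leq k}\pi_if(\ell_i)+R(m'-m)^2 .
\end{align}
\end{lemma}
\begin{Proof}
By (\ref{age}), $\sum_{i\leq k'}\pi_i\ell_i'=Rm'-a$ and $\frac12\sum_{i\leq k'}\pi_i\ell_i'^2=Rm'(\Delta'-m')$. Substituting $b=2m-\Delta$ gives
\begin{align*}
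\sum_{i\leq k'}\pi_if(\ell_i')=Rm'(\Delta'-\Delta)-R(m'-m)^2-ab .
\end{align*}
For the reference scheme, the same sum equals $-ab$. Subtracting yields (\ref{id}).
\end{Proof}

We attach the following quantities to the reference scheme:
\begin{align}
t=\max_i\ell_i,\quad \delta=m-t,\quad p=\pi_k,\quad \rho=\frac p{1-p},\quad v=\frac{\E[L^2]}{m^2},\quad g_0=\frac bm=1-\frac v2 .
\end{align}
For $k\geq2$, the Kraft inequality gives $t\geq\log k\geq1$ and $\ell_i>0$. Since $\E[L^2]\leq t\E[L]<tm$, we also have
\begin{align}\label{basic}
b>m-\frac t2,\qquad f(t)>-m\delta .
\end{align}

\begin{lemma}\label{lem:short}
Let $k$ be useful and let the lengths be optimal, in either the real or the integer problem. After reordering equiprobable values, the codewords of length $t$ belong to the last indices. Moreover, $f(t)\leq\rho\delta^2$ and $t<m$, and the Kraft sum equals one. In particular, $v<1$ and $g_0>1/2$.
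\end{lemma}
\begin{Proof}
Suppose that $\ell_j=t>\ell_i$ and $\pi_j>\pi_i$. If we swap the two lengths, the right side of (\ref{id}) is
\begin{align*}
(\pi_j-\pi_i)(t-\ell_i)\left[(\pi_j-\pi_i)(t-\ell_i)-b-\frac{t+\ell_i}2\right].
\end{align*}
This is negative because $\pi_jt<m<b+t/2$, which contradicts optimality. The first claim follows, and we take $\ell_k=t$.

Now discard $x_k$ and keep the other lengths. Then $R=1-p$, $Rm'=m-pt>0$ and $m'-m=\rho\delta$. Hence
\begin{align}\label{delete}
(m-pt)(\Delta'-\Delta)=p\left(\rho\delta^2-f(t)\right).
\end{align}
Since $k$ is useful, $\Delta'\geq\Delta$, and so $f(t)\leq\rho\delta^2$. With (\ref{basic}), this gives $\delta(m+\rho\delta)>0$. As $m+\rho\delta=m'>0$, we conclude that $\delta>0$. Thus $v<1$ and $b>m/2$.

For real lengths, $\partial\Delta/\partial\ell_i=\pi_i(b+\ell_i)/m>0$, so the Kraft sum is one. For integer lengths, a smaller Kraft sum would allow us to shorten $\ell_k$ by one. The right side of (\ref{id}) would then be $-p(b+t-\frac12)+p^2<0$, a contradiction.
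\end{Proof}

We close this section by defining the two constants. They come from codes in which a fraction $\alpha$ of the updates has length about $ym$ and the rest has negligible length. For $\alpha,y\in[0,1]$, put $g=1-\alpha y^2/2$, $\varphi(x)=x\log x$, and
\begin{align}
u(\alpha,y)=gy+\frac{y^2}2,\qquad J(\alpha,y)=(1-\alpha)\varphi(g)+\alpha\varphi(g+y)-\varphi(g+\alpha y).
\end{align}
The function $u$ is strictly increasing in $y$, and $u(\alpha,1)\geq1$. Let $z_\alpha$ be the solution of $u(\alpha,z_\alpha)=1$. It increases from $z_0=\sqrt3-1$ to $z_1=1$. At $y=z=z_\alpha$,
\begin{align}\label{param}
g=\frac1z-\frac z2,\qquad \alpha=\frac{z^2+2z-2}{z^3},\qquad 1-\alpha=\frac{(1-z)(2-z^2)}{z^3}.
\end{align}
We define
\begin{align}\label{constants}
c_S=\max_{0\leq\alpha\leq1}J(\alpha,z_\alpha),\qquad c_H=\frac{z_{1/2}}2 .
\end{align}
Here $z_{1/2}=0.80606\ldots$ is the root of $z^3-2z^2-4z+4$ in $(0,1)$. Numerical maximization gives $c_S\approx0.0981$.

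Our proofs need only the bound $c_S<0.14$, which we verify directly. With $\sigma=y/g$, we have $J=Cg\Phi(\sigma)$, where
\begin{align}\label{Phi}
\Phi(\sigma)=\alpha(1+\sigma)\ln(1+\sigma)-(1+\alpha\sigma)\ln(1+\alpha\sigma)=\alpha(1-\alpha)\sigma^2\int_0^1\frac{(1-r)\,dr}{(1+r\sigma)(1+\alpha r\sigma)}
\end{align}
by Taylor's formula. At $y=z=z_\alpha$ we have $\sigma\geq\sqrt3-1$, so convexity in $r$ gives $1/(1+r\sigma)\leq1-0.42r$. The integral is therefore at most $0.43$, and (\ref{param}) gives $J\leq0.86\,C\alpha(1-z)$. The inequality $\alpha(1-z)\leq1/9$ is equivalent to $10z^3+9z^2-36z+18\geq0$. It holds because this cubic is positive at its minimizer $(\sqrt{129}-3)/10$ on $[0,1]$. Thus $c_S\leq0.86\,C/9<0.14$.

\section{Shannon Codeword Design}\label{sect:shannon}
In this section, lengths are real. We take a useful $k$ with its optimal lengths as the reference scheme. Let $g_i=g_0+\ell_i/m$ and $G=\sum_i\pi_ig_i$. Since $\partial\Delta/\partial\ell_i=\pi_ig_i$ and the Kraft sum is one, the KKT conditions read
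\begin{align}\label{KKT}
2^{-\ell_i}=\frac{\pi_ig_i}{G},\qquad i=1,\dots,k.
\end{align}
This is the equation solved with the Lambert $W$ function in \cite{BBU20}, written as a tilt in the manner of \cite{Mayekar20}. By Lemma~\ref{lem:short}, all $g_i$ lie in $[g_0,3g_0]$, so the tilt is bounded. To reach the sharp constant, we also use the fact that discarding a value frees code space for the others.

\begin{lemma}\label{lem:slack}
Let $y=t/m$ and $u=g_0y+y^2/2=1+f(t)/m^2$. Then $u\leq m/(m+C)$.
\end{lemma}
\begin{Proof}
Suppose first that $m\geq\frac32t+\frac23$. Then $m>2$ and $y\leq\frac23-\frac4{9m}$. Since $u\leq y+y^2/2$ and $C<3/2$,
\begin{align*}
u\left(1+\frac Cm\right)\leq\frac89+\frac{16}{27m}-\frac{82}{81m^2}+\frac4{27m^3}\leq\frac89+\frac{16}{27m}-\frac8{9m^2}\leq\frac{80}{81}.
\end{align*}

Now suppose that $m<\frac32t+\frac23$. Put $w=2^{-t}$, $\omega=w/(1-w)\leq1$ and $\eta=\log(1+\omega)$. Since $g_k\geq G$, (\ref{KKT}) gives $p\leq w$ and $\rho\leq\omega$. Discard $x_k$ as in (\ref{delete}), and then shorten all remaining codewords at unit speed by a total of $\eta$. The final Kraft sum is one. During the shortening, every length stays below the current mean cycle, because this holds initially and both fall at unit speed. In terms of the current moments, the age therefore falls at rate $1+\E[L]/m-\E[L^2]/(2m^2)\geq1$. Since $k$ is useful, we must have $\Delta'-\Delta\geq\eta$ in (\ref{delete}). With $\kappa=\eta/\omega$, this gives
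\begin{align*}
-f(t)\geq\eta\left(\frac mw-t\right)-\omega\delta^2=\kappa m+\omega\delta(\kappa-\delta).
\end{align*}
We need to show that $-f(t)/m\geq C-C^2/(m+C)$. We have $\kappa\geq1$, and $\ln(1+\omega)\geq2\omega/(2+\omega)$ gives $\kappa\geq C-C\omega/(2+\omega)$. Hence it suffices to prove
\begin{align}\label{need}
\frac{C(m+C)}{2+\omega}+\left(1+\frac Cm\right)\delta(\delta-1)_+\leq\frac{C^2}{\omega}=C^2(2^t-1).
\end{align}
Let $s=t-1\geq0$. Then $m+C<3.61+1.5s$ and $\delta<\frac76+\frac s2$. The function $1/(2+\omega)=(2^t-1)/(2^{t+1}-1)$ is concave in $t$, so its tangent at $t=1$ bounds it by $\frac13+0.155s$. If $\delta>1$, then $m>2$. The left side of (\ref{need}) is therefore at most
\begin{align*}
C(3.61+1.5s)\left(\frac13+0.155s\right)+\left(1+\frac C2\right)\left(\frac76+\frac s2\right)\left(\frac16+\frac s2\right)\leq2.08+2.7s+0.8s^2\leq(C+s)^2 .
\end{align*}
Finally, $C^2(2^t-1)=C^2(2e^{s/C}-1)\geq(C+s)^2$, which proves (\ref{need}).
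\end{Proof}

For a positive random variable $Y$, let $\mathrm{Ent}(Y)=\E[\varphi(Y)]-\varphi(\E[Y])$. To first order, the gain from tilting is $\mathrm{Ent}(g_0+L/m)$. The next lemma converts the slack in Lemma~\ref{lem:slack} into slack in this gain.

\begin{lemma}\label{lem:ent}
Let $\xi$ take values in $[0,y]$, where $y\leq1$. Let $v=\E[\xi^2]>0$ and $g_0=1-v/2$, and suppose that $u=g_0y+y^2/2\leq1$. Then $\mathrm{Ent}(g_0+\xi)\leq c_S\,u^{\beta}$, where $\beta=\frac65+\frac v2$.
\end{lemma}
\begin{Proof}
We first reduce to two points, by the classical argument for moment problems \cite{Karlin66}. Put $y_1=v/\E[\xi]\leq y$ and $\alpha=\E[\xi]^2/v\leq1$. The law with mass $\alpha$ at $y_1$ and mass $1-\alpha$ at $0$ has the same first two moments as $\xi$. Let $Q$ be the quadratic that agrees with $\varphi(g_0+x)$ at $0$ and is tangent to it at $y_1$. For $x\geq0$, the difference $\varphi(g_0+x)-Q(x)$ equals $x(x-y_1)^2/6$ times a value of $\varphi'''$, and $\varphi'''<0$. Taking expectations gives $\mathrm{Ent}(g_0+\xi)\leq J(\alpha,y_1)$. Also $u(\alpha,y_1)\leq u\leq1$, so $y_1\leq z_\alpha$. If $\alpha=1$, then $J=0$ and we are done.

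Now fix $\alpha<1$ and let $x$ run from $y_1$ to $z_\alpha$. Write $\tilde v=\alpha x^2\geq v$, $g=1-\tilde v/2\in[\frac12,1]$ and $\sigma=x/g$. From $J=Cg\Phi(\sigma)$,
\begin{align*}
\frac{\partial\ln J(\alpha,x)}{\partial\ln x}=1+(\varepsilon-1)\frac{2-g}g,\qquad\text{where }\varepsilon=\frac{\sigma\Phi'(\sigma)}{\Phi(\sigma)}.
\end{align*}
By (\ref{Phi}), $2-\varepsilon$ is the mean of $\frac{r\sigma}{1+r\sigma}+\frac{\alpha r\sigma}{1+\alpha r\sigma}$ when $r$ has density proportional to the integrand there. This density is $2(1-r)$ times a decreasing function, so the mean of $r$ is at most $1/3$. Jensen's inequality gives
\begin{align*}
\varepsilon-1\geq1-\frac\sigma{3+\sigma}-\frac{\alpha\sigma}{3+\alpha\sigma}=\frac{9g^2-\tilde v}{9g^2+3g(x+\alpha x)+\tilde v}\geq\frac{9g^2+2g-2}{(3g+1)(g+2)},
\end{align*}
where we used $x+\alpha x\leq1+\tilde v$ and $\tilde v=2-2g$. For $g\in[\frac12,1]$,
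\begin{align*}
5(9g^2+2g-2)(2-g)-3g(3g+1)(g+2)=(2g-1)(20+16g-27g^2)\geq0 .
\end{align*}
Hence $\partial\ln J/\partial\ln x\geq8/5$. On the other hand,
\begin{align*}
\frac{\partial\ln u(\alpha,x)}{\partial\ln x}=\frac{1+x-3\tilde v/2}{1+x/2-\tilde v/2}\leq\frac{4-3\tilde v}{3-\tilde v}\leq\frac{4-3v}{3-v}\leq\frac8{5\beta}.
\end{align*}
Thus $J(\alpha,x)/u(\alpha,x)^\beta$ is non-decreasing on $[y_1,z_\alpha]$. Its value at $z_\alpha$ is at most $c_S$, which proves the lemma.
\end{Proof}

We can now bound the loss of the Shannon lengths.

\begin{theorem}\label{thm:S}
For every pmf, every $\lambda$ and every $k$ that is useful for real lengths, $\Delta_k^S\leq\Delta_k^{\mathbb R}+c_S$. Consequently, with $\Delta_k^S$ given by (\ref{ageS}),
\begin{align}\label{main}
\min_k\Delta_k^S-c_S\;\leq\;\min_k\Delta_k^{\mathbb R}\;\leq\;\min_k\Delta_k^S .
\end{align}
\end{theorem}
\begin{Proof}
Let $U=(g_0+L/m)/G$, so that $\E[U]=1$ and $U\geq g_0/G$. By (\ref{KKT}), the Shannon length exceeds $L$ by $d=\log U$. Put $D=\E[d]\leq0$ and $\mathcal E=\mathrm{Ent}(g_0+L/m)=G\,\E[Ud]$. Lemma~\ref{lem:id} gives
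\begin{align}\label{gapS}
(m+D)(\Delta_k^S-\Delta_k^{\mathbb R})=m\mathcal E+\tfrac12\E[d^2]+D^2 ,
\end{align}
where $m+D=a+H_k>0$. Lemmas~\ref{lem:slack} and~\ref{lem:ent} give $c_S\geq\mathcal E(1+C/m)^\beta$. Hence $\mathcal E\leq c_S$ and $m\mathcal E\leq mc_S-\beta C\mathcal E$. It therefore suffices to show that
\begin{align}\label{second}
\tfrac12\E[d^2]+D^2+c_S|D|\leq\beta C\mathcal E .
\end{align}

Let $\psi(U)=U\ln U-U+1$, so that $\mathcal E=CG\,\E[\psi(U)]$. Since $L<m$, we have $\E[L]/m\geq v$, and so $G\geq1+v/2$. By Jensen's inequality,
\begin{align*}
\psi(U)=(\ln U)^2\int_0^1rU^r\,dr\geq\tfrac12(\ln U)^2U^{2/3}.
\end{align*}
It follows that
\begin{align}\label{d2}
\tfrac12\E[d^2]\leq\frac{C\mathcal E}{(Gg_0^2)^{1/3}}\leq\frac{C\mathcal E}{\left((1+v/2)(1-v/2)^2\right)^{1/3}}\leq(1+0.39v)\,C\mathcal E .
\end{align}
The last step uses convexity in $v\in[0,1]$ and $(8/3)^{1/3}<1.39$.

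Next, $|D|=C\,\E[U-1-\ln U]$. The functions $U-1-\ln U$ and $\psi(U)$ vanish at $U=1$. For $U\geq g_0/G$, the ratio of their derivatives is $\int_0^1U^{-r}dr\leq(1+1/U)/2\leq(1+G/g_0)/2$. Therefore
\begin{align}\label{d1}
|D|\leq\frac{\mathcal E}2\left(\frac1G+\frac1{g_0}\right)\leq\frac{\mathcal E}{1-v^2/4}\leq\left(1+\frac v3\right)\mathcal E .
\end{align}
Using $\mathcal E\leq c_S<0.14$, we obtain $D^2+c_S|D|\leq0.14\,(2+\frac{10}9v)\,\mathcal E\leq(0.2+0.11v)\,C\mathcal E$. Adding (\ref{d2}) gives (\ref{second}). Applying the bound at an age-optimal $k$ gives (\ref{main}).
\end{Proof}

The next theorem shows that the constant in (\ref{main}) cannot be lowered.

\begin{theorem}\label{thm:Stight}
The supremum of $\min_k\Delta_k^S-\min_k\Delta_k^{\mathbb R}$ over all finite pmfs and all arrival rates equals $c_S$.
\end{theorem}
\begin{Proof}
Fix $\alpha\in(0,1)$ and $0<y<z_\alpha$, and let the integer $T$ grow. Take one value of probability $1-\alpha$ and $2^T$ values of probability $\alpha2^{-T}$, with $1/\lambda=T(1/y-\alpha)$. Use $k=n$ with Shannon lengths as the reference scheme. Then $t=T+O(1)$, $m=T/y+O(1)$ and $v\to\alpha y^2$. Hence $f(t)/m^2\to u(\alpha,y)-1<0$.

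Any smaller $k$ discards a probability $s\in(0,\alpha]$. It shortens every remaining Shannon length by $-\log(1-s)\leq Cs/(1-\alpha)$. The right side of (\ref{id}) is then at least $s\left(-f(t)-C(b+t)/(1-\alpha)\right)$. This is positive for large $T$, since $b+t\leq2m$. Thus $\min_k\Delta_k^S=\Delta_n^S$.

Now compute $g_i$ and $G$ from this reference scheme, and use the lengths $\ell_i-\log(g_i/G)$. Their Kraft sum is one, and they differ from $\ell_i$ by $O(1)$. By Lemma~\ref{lem:id}, they lower the age by $\mathrm{Ent}(g_0+L/m)+O(1/m)$, which tends to $J(\alpha,y)$. Letting $y\to z_\alpha$ and maximizing over $\alpha$ shows that the supremum is at least $c_S$. Theorem~\ref{thm:S} gives the reverse inequality.
\end{Proof}

\section{Huffman Codeword Design}\label{sect:huffman}
In this section, lengths are integers, and (\ref{KKT}) is no longer available. We use instead the facts that a Huffman code minimizes the mean length and has Kraft sum one \cite{Cover}. The first lemma limits how much another code can undercut a Huffman code. It is in the spirit of the results on competitive optimality in \cite{Cover91,Feder92,Congero24}.

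\begin{lemma}\label{lem:tail}
Let $\hat L$ be the length of a Huffman code. Let $L$ be the length of any other prefix code, with $L=\infty$ on values that it does not encode. Then $d=\hat L-L$ satisfies $\E[d_+]\leq1$ and $\E[d_+^2]\leq5$.
\end{lemma}
\begin{Proof}
The lengths $\min\{\hat L,L\}+1$ satisfy the Kraft inequality, so their mean is at least $\E[\hat L]$. This gives $\E[d_+]\leq1$.

Fix a path from the root of the Huffman tree to a deepest leaf. Let $N_j$ be the set of leaves of the subtree rooted at the sibling of the path's node at depth $j$. These sets are disjoint. Let $j\geq2$. If the tree has depth less than $j-1$, then $(d-j)_+=0$. Otherwise, lengthening the codewords in $N_{j-1}$ by one lowers the Kraft sum by $2^{-j}$. Hence $\min\{\hat L+\mathbf 1_{N_{j-1}},L+j\}$ satisfies the Kraft inequality, and comparing means gives $\E[(d-j)_+]\leq\pi(N_{j-1})$. Therefore
\begin{align*}
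\E[d_+^2]=\E[d_+]+2\E[(d-1)_+]+2\sum_{j\geq2}\E[(d-j)_+]\leq1+2+2,
\end{align*}
as claimed.
\end{Proof}

\begin{theorem}\label{thm:H}
For every pmf, every $\lambda$ and every $k$ that is useful for integer lengths, $\Delta_k^H<\Delta_k^{\mathbb Z}+1$. Consequently, $\min_k\Delta_k^H<\min_k\Delta_k^{\mathbb Z}+1$.
\end{theorem}
\begin{Proof}
Take an optimal integer code as the reference scheme. By Lemma~\ref{lem:short}, its Kraft sum is one. For $k=2$, it is therefore a Huffman code. Let $k\geq3$, so that $t\geq2$ and $\ell_{k-1}=\ell_k=t$.

We first show that $\delta>1$. Discard $x_k$ and shorten $\ell_{k-1}$ by one. With $p'=\pi_{k-1}\geq p$, Lemma~\ref{lem:id} and the usefulness of $k$ give
\begin{align*}
0\leq-pf(t)-p'\left(b+t-\tfrac12\right)+\frac{(p'-p\delta)^2}{1-p}.
\end{align*}
Suppose that $\delta\leq1$. By (\ref{basic}), $-f(t)<m$ and $b+t-\frac12>m+\frac12$. Also $p'/(1-p)\leq\frac12$, since $k\geq3$. The right side is then less than $pm-p'(m+\frac12)+\frac12p'\leq0$, a contradiction.

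Let $\hat L$ be the Huffman length, $d=\hat L-L$, $D=\E[d]\leq0$ and $\hat m=m+D$. From (\ref{age}),
\begin{align}\label{split}
\Delta_k^H-\Delta_k^{\mathbb Z}=D\left(1-\frac{\E[\hat L^2]}{2m\hat m}\right)+\frac{\E[(\hat L+L)d]}{2m}.
\end{align}
When $d<0$, we have $\hat L+L\geq3$. When $d>0$, we have $\hat L+L\leq2t+d$. Since $D\leq0$, Lemma~\ref{lem:tail} gives
\begin{align*}
\E[(\hat L+L)d]\leq\E[(\hat L+L-3)d]\leq(2t-3)\E[d_+]+\E[d_+^2]\leq2t+2 .
\end{align*}
Next, $\hat L^2\leq t\hat L+(t+d_+)d_+$, so $\E[\hat L^2]\leq t\E[\hat L]+t+5$. Since $a\geq\delta>1$, we have $m\hat m>(t+1)(\E[\hat L]+1)\geq6$. Hence $\E[\hat L^2]\leq m\hat m+3\leq\frac32m\hat m$. Substituting into (\ref{split}) yields
\begin{align}\label{Hbound}
0\leq\Delta_k^H-\Delta_k^{\mathbb Z}\leq-\frac{|D|}4+\frac{t+1}m<1-\frac{|D|}4 ,
\end{align}
which proves the theorem.
\end{Proof}

Next, we find the sharp constant when no encoded value is likely. We need the fact that Huffman lengths are then close to a rounding of shifted Shannon lengths. The same phenomenon underlies Gallager's redundancy bound \cite{Gallager78}.

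\begin{lemma}\label{lem:price}
Let $\hat\ell_i$ be Huffman lengths for $\pi$. There is $\nu>0$ such that the numbers $h_i=\nu2^{-\hat\ell_i}/\pi_i$ satisfy $\E[(1-h)_+]+\frac12\E[(h-2)_+]\leq\pi_1$.
\end{lemma}
\begin{Proof}
Let $j_i$ minimize $F_i(j)=\pi_ij+\nu2^{-j}$ over the integers. For small $\nu$, the Kraft sum of the $j_i$ exceeds one. As $\nu$ grows, $j_i$ moves from $j-1$ to $j$ when $\nu2^{-j}=\pi_i$, and this move lowers the Kraft sum by $\pi_i/\nu$. Make the moves one at a time, and stop as soon as the sum is at most one. Then $\nu(1-\sum_i2^{-j_i})\leq\pi_1$ and $\sum_i\pi_i\hat\ell_i\leq\sum_i\pi_ij_i$. Hence $\sum_i(F_i(\hat\ell_i)-F_i(j_i))\leq\pi_1$. Comparing $\hat\ell_i$ with $\hat\ell_i\pm1$ shows that the $i$th term is at least $\pi_i\max\{0,\,1-h_i,\,h_i/2-1\}$.
\end{Proof}

\begin{theorem}\label{thm:Hsharp}
Consider any sequence of pmfs, arrival rates and values of $k$ that are useful for integer lengths, along which $\pi_1\to0$. Then $\limsup\,(\Delta_k^H-\Delta_k^{\mathbb Z})\leq c_H$.
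\end{theorem}
\begin{Proof}
We keep the notation of the proof of Theorem~\ref{thm:H}. We have $m>t\geq\log(1/\pi_1)\to\infty$, and (\ref{Hbound}) gives $|D|<4$. Let $z\in[\sqrt3-1,1)$ solve $g_0z+z^2/2=1$, and put $\alpha=v/z^2$. Then (\ref{param}) holds with $g_0$ in place of $g$. By Lemma~\ref{lem:short}, $f(t)/m^2\leq\rho\to0$, so $t/m\leq z+o(1)$. Thus $\xi=\min\{L/m,z\}$ differs from $L/m$ by $o(1)$ uniformly, and
\begin{align}\label{meanxi}
\E[\xi]\geq\E[\xi^2]/z=\alpha z-o(1).
\end{align}
Let $g=g_0+\xi$ and $\tilde d=\max\{d,-4\}$. Lemma~\ref{lem:tail} gives $\E[\tilde d^2]\leq21$. Since $f$ is increasing on $[0,\infty)$, we have $f(\hat L)\leq f(L+\tilde d)$. Lemma~\ref{lem:id} then gives
\begin{align}\label{lin}
\Delta_k^H-\Delta_k^{\mathbb Z}\leq\E[g\tilde d]+o(1).
\end{align}

Take $h$ from Lemma~\ref{lem:price}. Both codes have Kraft sum one, so $\E[h(2^d-1)]=0$. Let $\gamma$ be either $g_0+z/2$ or $g_0+z$. Since $z<2g_0$, we have $g/2\leq\gamma\leq3g$, and also $g,\gamma\leq2$. Put $\chi(g)=\max\{|g-\gamma|,\,\frac32\gamma-2g\}$. We claim that
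\begin{align}\label{point}
g\tilde d-\gamma h(2^d-1)\leq\chi(g)+2(1-h)_+d_++2(h-2)_+ .
\end{align}
The case $d=0$ is clear. For $d\geq1$, the condition $g\leq2\gamma$ gives $gd-\gamma(2^d-1)\leq g-\gamma$. This proves (\ref{point}) when $h\geq1$. When $h<1$, write the left side as $h\,(gd-\gamma(2^d-1))+(1-h)gd$. For $d\leq-1$, replacing $h$ by $2$ lowers the left side by at most $2(h-2)_+$. After this replacement, the left side is at most $\gamma-g$, $\frac32\gamma-2g$, $\frac74\gamma-3g$ and $2\gamma-4g$ for $d=-1$, $d=-2$, $d=-3$ and $d\leq-4$, respectively. Each is at most $\chi(g)$, because $\gamma\leq3g$.

By Lemmas~\ref{lem:tail} and~\ref{lem:price} and the Cauchy--Schwarz inequality, the last two terms of (\ref{point}) have total mean at most $2\sqrt{5\pi_1}+4\pi_1$. Hence (\ref{lin}) gives $\Delta_k^H-\Delta_k^{\mathbb Z}\leq\E[\chi(g)]+o(1)$.

If $z\leq z_{1/2}$, choose $\gamma=g_0+z/2\leq2g_0$. Then $\chi(g)=|g-\gamma|\leq z/2\leq c_H$. If $z>z_{1/2}$, choose $\gamma=g_0+z$. The function $\chi$ is convex and vanishes at $g_0+z$. By (\ref{meanxi}), $\E[\chi(g)]\leq(1-\alpha)\chi(g_0)+o(1)$, and by (\ref{param}),
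\begin{align*}
(1-\alpha)\chi(g_0)=(1-z)(2-z^2)\max\left\{\frac1{z^2},\,\frac{7z^2-2}{4z^4}\right\}.
\end{align*}
This expression decreases in $z$ for $4/7\leq z^2\leq1$. Since $4/7<z_{1/2}^2<2/3$, it is at most its value at $z_{1/2}$, where the first entry attains the maximum. That value is $z_{1/2}/2=c_H$.
\end{Proof}

\begin{theorem}\label{thm:Htight}
There is a sequence of pmfs and arrival rates along which $\pi_1\to0$ at the age-optimal $k$ for integer lengths, and $\min_k\Delta_k^H-\min_k\Delta_k^{\mathbb Z}\to c_H$ however ties are broken.
\end{theorem}
\begin{Proof}
Fix $0<y<z_{1/2}$ and let the integer $T$ grow. Put $j=\lfloor\sqrt T\rfloor$ and $\theta=2^{-j}\lceil2^{j+1}/3\rceil$, so that $\theta\geq2/3$ and $\theta\to2/3$. The source has a group $A$ of $\theta2^j$ values, each of probability $\nu2^{-j}/(2-1/T)$, and a group $B$ of $(1-\theta)2^T$ values, each of probability $\nu2^{-T}$. Here $\nu$ normalizes the pmf. The probability of each group tends to $1/2$. Let $1/\lambda=T(1/y-1/2)$. The reference scheme has $k=n$, with length $j$ on $A$ and length $T$ on $B$. Then $T/m\to y$, $v\to y^2/2$ and $f(T)/m^2\to u(\frac12,y)-1<0$.

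Suppose that $N$ values are discarded, where $0\leq N\leq|B|/2$, and let $s$ be their total probability. Over the integers, $P_X(x_i)\ell+\nu2^{-\ell}$ is minimized only at $\ell=j$ on $A$, and only at $\ell\in\{T-1,T\}$ on $B$. Shortening $N$ of the remaining codewords of $B$ to $T-1$ minimizes every such term and makes the Kraft sum one. Every Huffman code must then have both properties, and so it has this form. In particular, for $N=0$ it is the reference scheme. In general, the right side of (\ref{id}) is at least $s(-f(T)-b-T)$, which is non-negative for large $T$.

If more values are discarded, their probability is at least $1/5$ for large $T$, and each has $f(\ell_i)\leq f(T)<0$. By Lemma~\ref{lem:tail}, any code on the remaining values satisfies $\sum_{i\leq k'}\pi_i(\ell_i-\ell_i')_+\leq1$. The right side of (\ref{id}) is then at least $-f(T)/5-(b+T)$, which is positive for large $T$. Thus $\min_k\Delta_k^H$ is the age of the reference scheme.

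Now use length $j+1$ on $A$ and length $T-1$ on $B$. The Kraft sum is $\theta/2+2(1-\theta)\leq1$. By Lemma~\ref{lem:id}, the age changes by $\frac12g_0-\frac12(g_0+y)+o(1)=-y/2+o(1)$. Since $\Delta_k^{\mathbb Z}\geq1/(\lambda q_k)$ and the minimum age is $O(T)$, the optimal $q_k$ is bounded away from zero. Hence $\pi_1\to0$ at the optimal $k$. Letting $y$ tend to $z_{1/2}$ slowly enough and applying Theorem~\ref{thm:Hsharp} completes the proof.
\end{Proof}

\section{Numerical Results}\label{sect:num}
In this section, we evaluate the expressions above in three cases. We begin with the function whose maximum is $c_S$, parametrized by $z=z_\alpha$ as in (\ref{param}):
\begin{center}
\begin{tabular}{c|cccccc}
$z$ & 0.75 & 0.80 & 0.822 & 0.85 & 0.90 & 0.95\\ \hline
$\alpha$ & 0.148 & 0.469 & 0.576 & 0.688 & 0.837 & 0.936\\
$J(\alpha,z)$ & 0.0418 & 0.0942 & 0.0981 & 0.0931 & 0.0679 & 0.0341
\end{tabular}
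\end{center}
The extremal sources in Theorem~\ref{thm:Stight} thus put about $42\%$ of their mass on one value and spread the rest uniformly.

Second, we take the Zipf source of \cite{BBU20}, with $P_X(x_i)\propto i^{-0.4}$, $n=100$ and $\lambda=2$. The Lambert $W$ design in \cite{BBU20} selects $k=6$. Formula (\ref{ageS}) gives $\Delta_k^S=6.354$, $6.292$ and $6.297$ for $k=5$, $6$ and $7$, in agreement with that choice. Theorem~\ref{thm:S} at $k=6$ places the minimum age between $6.19$ and $6.30$.

Third, we show that the restriction to useful $k$ cannot be dropped, by moving the source of \cite[Example~II.5]{Mayekar20} to the present model. Let $\lambda=1$ and $P_X(x_1)=1-1/N$, and let $2^N$ further values be equally likely. For $k=n$ and $N\to\infty$, (\ref{age}) gives $\Delta_n^S\sim N/4$ and $\Delta_n^H\sim N/6$. A code with $\ell_1\sim\sqrt{N/3}$ and all other lengths equal to $N+1$ has age asymptotic to $\sqrt{3N}$. For $N=1000$ and $\ell_1=17$, the three ages are $255.6$, $170.2$ and $53.0$. Without selection, both ordinary codes therefore lose an unbounded factor.

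\section{Conclusions}
We asked how much age-aware codeword design adds to an optimal choice of the number of encoded values. For real lengths, the worst-case gain over Shannon lengths is exactly $c_S\approx0.098$ bit times, so minimizing (\ref{ageS}) over $k$ solves the problem of \cite{BBU20} to that accuracy. For integer lengths, the gain over Huffman coding is always below one bit time. Its worst case tends to $c_H\approx0.403$ as the largest truncated probability vanishes. We have not determined whether $c_H$ remains an upper bound when some encoded values are likely.

\end{document}
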